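\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\supp}{supp}

\title{Clustering Coresets in Nearly Linear Time by Pairing Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coreset is a small weighted point set on which every choice of centers costs almost as much as on the full input. The main theorem of Deng, Song, Wang and Yang (2022) is that an $\eps$-coreset for Euclidean $(k,z)$-clustering of size $O(\eps^{-2z-2}k\log k\log(k/(\eps\delta)))$ can be found in time $\wt O(nd+nk)$ with probability $1-\delta$. We give a short proof of this theorem, with a smaller size bound. The algorithm pairs up points greedily, moves weight across each pair in a random direction, and repeats. It never computes an approximate clustering. The only outside results in the proof are the Johnson--Lindenstrauss lemma and Hoeffding's inequality.
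\end{abstract}

\section{Introduction}

Clustering a large dataset becomes much cheaper once the data are replaced by a small summary. A coreset is a summary that is accurate for all candidate solutions at once, so any clustering algorithm can be run on it.

Let $U\subset\R^d$ be a set of $n$ points, let $k$ be a positive integer, and let $z\ge1$ be a constant. For weights $w:U\to\R_{\ge0}$ and a set $C\subset\R^d$ of $k$ centers, put
\[
\cost_z(w,C):=\sum_{x\in U}w(x)\dist(x,C)^z,\qquad \dist(x,C):=\min_{c\in C}\|x-c\|.
\]
When all weights are $1$ we write $\cost_z(U,C)$. Minimizing this quantity over $C$ is the $(k,z)$-clustering problem, known as $k$-median for $z=1$ and as $k$-means for $z=2$.

\begin{definition}[$\eps$-Coreset]
The weights $w$ form an $\eps$-coreset of $U$ if $\cost_z(w,C)\in(1\pm\eps)\cost_z(U,C)$ for every set $C\subset\R^d$ of $k$ centers. The size of the coreset is the size of the support $\supp w$.
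\end{definition}

The main theorem of Deng, Song, Wang and Yang \cite[Theorem 1.2, formally Theorems 4.5 and 4.6]{DSWY22} says that, with probability $1-\delta$, an $\eps$-coreset of size
\begin{equation}\label{eq:target}
O\big(\eps^{-2z-2}\,k\log k\,\log(k/(\eps\delta))\big)
\end{equation}
can be computed in time $\wt O(nd+nk)$. Every route to such a bound that we know begins by solving the clustering problem approximately. It then samples around that solution, and removes the dimension by a separate argument. This suggests a question.
\begin{center}
\emph{Can the theorem be proved from first principles, without clustering the data first?}
\end{center}
We show that it can, with three short lemmas.

\subsection{Related Works}

Huang and Vishnoi \cite{HV20} reach the size \eqref{eq:target} in time $\wt O(ndk)$ by two stages of importance sampling. Their proof uses the sampling theorems of \cite{FL11,BFL16}, the dimension reduction of \cite{SW18}, and weak coresets for subspace approximation. The proof in \cite{DSWY22} adapts this analysis to sketched distances, and does the same for the center set algorithm of \cite{MP04}.\footnote{The pseudocode in \cite{DSWY22} draws a number of samples proportional to $k^5$. We prove the bound \eqref{eq:target} that their theorem states.}

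Braverman, Jiang, Krauthgamer and Wu \cite{BJKW21} find a shorter way to remove the dimension. They combine sensitivity sampling with terminal embeddings \cite{MMMR18,NN19} and iterate, which gives a size quadratic in $k$. Cohen-Addad, Saulpic and Schwiegelshohn \cite{CSS21} get a size nearly linear in $k$ by dividing an approximate solution into rings and groups. Chaining improves this to $\wt O(k\eps^{-z-2})$ \cite{CLSS22}, and it also applies to sensitivity sampling for $z\in\{1,2\}$ \cite{BCPSS24}. Huang, Li and Wu \cite{HLW24} prove the lower bound $\Omega(k\eps^{-z-2})$ for $\eps=\Omega(k^{-1/(z+2)})$. For $k$-median and $k$-means, Draganov, Saulpic and Schwiegelshohn \cite{DSS24} use quadtrees to remove the term $nk$ from the running time, taking the size bounds as black boxes.

The most recent simplifications we know are the mass-preserving samplers of \cite{PSSW26}, the balanced pairs of \cite{PSS26} and, in doubling metrics, the two-point summaries of \cite{HHLX26}. These works treat more general or different settings, and all of them sample inside the clusters of a constant-factor solution. The Euclidean $k$-median bounds of \cite{PSSW26,PSS26} that are nearly linear in $k$ also need a preliminary coreset and a terminal embedding. Table~\ref{tab:compare} compares the proofs.

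\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|}\hline
{\bf References}&{\bf Coreset Size}&{\bf Time}&{\bf Main Tools}\\\hline
\cite{HV20}&$k\eps^{-2z-2}$&$ndk$&sampling theorems, subspace approximation\\\hline
\cite{BJKW21}&$k^2\eps^{-4}$&$ndk$&sampling theorems, terminal embedding\\\hline
\cite{CSS21}&$k\eps^{-\max\{z,2\}-2}$&$ndk$&rings and groups, terminal embedding\\\hline
\cite{CLSS22}&$k\eps^{-z-2}$&$ndk$&as above, with chaining\\\hline
\cite{DSWY22}&$k\eps^{-2z-2}$&$nd+nk$&those of \cite{HV20} and \cite{MP04}, sketching\\\hline
Section~\ref{sec:coreset}&$k\eps^{-\max\{z,2\}-2}$&$nd+nk$&Hoeffding's inequality, sketching\\\hline
Appendix~\ref{app:improve}&$k\eps^{-z-2}$&$nd+nk$&as above, with chaining\\\hline
\end{tabular}
\caption{Logarithms and factors depending on $z$ are omitted. Each of the first five rows also needs an approximation algorithm for clustering.}
\label{tab:compare}
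\end{table}

Several of our ideas are borrowed. Matching points, signing each pair at random and repeating is a classical method in discrepancy theory \cite{MWW93}. The closest version is Phillips' use of minimum-cost matchings for kernel coresets \cite{Phi13}, and discrepancy is applied to clustering with one center in \cite{HHHW23}. Random transfers of weight between nearby points appear in survey sampling \cite{GLS12}, and our price of a pair resembles Ward's merging cost \cite{War63}. Iterating to remove the dependence on $n$ is as in \cite{BJKW21}. Subtracting the cost of a nearby point, and treating points far from all centers separately, go back to \cite{FL11,CSS21}. In Lemma~\ref{lem:family}, measuring from the nearest data point comes from terminal embeddings \cite{MMMR18,NN19}. The iteration in that lemma is the perceptron argument \cite{Nov62}, which Zhang \cite{Zha02} used to bound covering numbers.

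\subsection{Our Contribution}

\begin{theorem}[Informal Version of Theorems~\ref{thm:correct} and~\ref{thm:time}]\label{thm:informal}
Let $s:=\max\{z,2\}$ and $\eps,\delta\in(0,0.1)$. In time $O((nd+nk)\log(n/\delta))$, Algorithm~\ref{alg:coreset} outputs a weighted subset of $U$ of size
\[
O\big(\eps^{-s-2}\,k\log(k/(\eps\delta))\big),
\]
which is an $\eps$-coreset with probability at least $1-\delta$.
\end{theorem}

Since $s\le2z$, this contains the main theorem of \cite{DSWY22} for all values of the parameters.

The step we believe to be new is Lemma~\ref{lem:pairs}. It shows, by the pigeonhole principle, that greedy pairing inside \emph{arbitrary} blocks of $4k$ points can take the place of an approximate solution. Pairing simplifies the rest of the proof as well. The error of a round is already a sum of random signs, so no symmetrization is needed. Each pair keeps its total weight, so there are no cluster sizes to estimate and no rings, groups or sensitivities.

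\begin{remark}[Conventions]
The norm $\|\cdot\|$ is Euclidean. We write $A\lesssim B$ for $A=O(B)$, and all hidden constants depend only on $z$. As in \cite{DSWY22}, an operation on real numbers, including taking a power or drawing a Gaussian, costs unit time. The two standard facts we use are stated in Appendix~\ref{app:prelim}.
\end{remark}

\section{Distance Estimation by a Finite Family}\label{sec:family}

This section prepares a union bound over all center sets. It is used only in the analysis. Section~\ref{sec:capped} defines the quantity to be estimated, and Section~\ref{sec:estimates} constructs the estimates.

\subsection{Formulation}\label{sec:capped}

Let $P\subset\R^d$ be a nonempty set of at most $N$ points, where each $x\in P$ has a scale $\ell_x>0$. Let $t\ge4$ be an integer.

\begin{definition}[Capped Distance]
For $x\in P$, put $\ov d(x,C):=\min\{\dist(x,C),\,t\ell_x\}$. For a single center $c$ we write $\ov d(x,c)$.
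\end{definition}

\subsection{Construction of the Family}\label{sec:estimates}

\begin{lemma}[Distance Estimation]\label{lem:family}
There is a family $\mathcal H$ of at most $(2N)^{2kt^2}$ functions $h:P\to\R_{\ge0}$ with the following property. For every set $C\subset\R^d$ of $k$ centers, some $h\in\mathcal H$ satisfies
\[
|h(x)-\ov d(x,C)|\le\frac4t\big(\ov d(x,C)+\ell_x\big)\qquad\text{for all }x\in P.
\]
\end{lemma}

\begin{proof}
Consider one center $c$. Let $a$ be a point of $P$ nearest to $c$, and write $c=a+\rho u$ with $\rho\ge0$ and $\|u\|=1$. We round the radius $\rho$ and then the direction $u$.

\emph{Radius.} Round $\rho$ down to the nearest element $r$ of the grid $\{j\ell_x/t: x\in P,\ j=0,1,\dots,t^2\}$, and put $c':=a+ru$. Every $x\in P$ has $\|x-c\|\ge\rho$, and therefore $\|x-c'\|\ge r$. If $\rho\ge t\ell_x$, then $r\ge t\ell_x$ and both of these distances are capped. Otherwise $\|c-c'\|=\rho-r\le\ell_x/t$. In either case,
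\begin{equation}\label{eq:radius}
|\ov d(x,c')-\ov d(x,c)|\le\ell_x/t.
\end{equation}

\emph{Direction.} Let $V$ consist of $0$ and the unit vectors $\pm(x-a)/\|x-a\|$ for $x\in P\setminus\{a\}$. Start with $p=0$. While some $b\in V$ has $\langle u-p,b\rangle>1/t$, add $b/t$ to $p$. The quantity $\|u-p\|^2$ starts at $1$, and each step lowers it by more than $2/t^2-1/t^2=1/t^2$. So the process stops within $t^2$ steps. At the end $tp$ is a sum of $t^2$ elements of $V$, and $|\langle u-p,x-a\rangle|\le\|x-a\|/t$ for all $x\in P$.

\emph{Estimate.} Put $q(x):=\|x-a\|^2+r^2-2r\langle p,x-a\rangle$. Then
\[
\big|q(x)-\|x-c'\|^2\big|=2r\,|\langle u-p,x-a\rangle|\le\frac{2r\|x-a\|}{t}\le\frac4t\|x-c'\|^2,
\]
where the last step uses $r\le\|x-c'\|$ and $\|x-a\|\le\|x-c'\|+r\le2\|x-c'\|$. Hence $q(x)\ge0$, and
\begin{equation}\label{eq:direction}
h_c(x):=\min\{\sqrt{q(x)},\,t\ell_x\}\in(1\pm4/t)\,\ov d(x,c').
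\end{equation}
The function $h_c$ depends only on $(a,r,p)$. This triple takes at most $N\cdot N(t^2+1)\cdot(2N)^{t^2}\le(2N)^{2t^2}$ values.

For a set $C$ of $k$ centers, take $h:=\min_{c\in C}h_c$. There are at most $(2N)^{2kt^2}$ such functions. Both \eqref{eq:radius} and \eqref{eq:direction} are preserved by taking the minimum over $c\in C$, so
\[
|h(x)-\ov d(x,C)|\le\frac4t\Big(\ov d(x,C)+\frac{\ell_x}{t}\Big)+\frac{\ell_x}{t}\le\frac4t\big(\ov d(x,C)+\ell_x\big).\qedhere
\]
\end{proof}

\section{Pair Construction}\label{sec:pairs}

We next find many disjoint pairs of points across which weight can be moved cheaply. To save time, distances are measured after applying a matrix $\Pi$ with $O(\log(n/\delta))$ rows. By Lemma~\ref{lem:jl}, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:sketch}
\|x-y\|\le\|\Pi x-\Pi y\|\le2\|x-y\|\qquad\text{for all }x,y\in U.
\end{equation}

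\begin{algorithm}[ht]
\caption{Pair Generation}\label{alg:pairs}
\begin{algorithmic}[1]
\Procedure{PairGen}{$w$}\Comment{$N:=|\supp w|\ge4k$}
\State Split $\supp w$ arbitrarily into $\lceil N/(4k)\rceil$ blocks of at most $4k$ points.
\State Give each pair $\{x,y\}$ inside a block the price $\min\{w(x),w(y)\}\cdot\|\Pi x-\Pi y\|^z$.
\State Scan the pairs by increasing price, accepting each one disjoint from those accepted earlier.
\State \Return the first $m:=\lceil N/8\rceil$ accepted pairs $(x_i,y_i)$, named so that $w(x_i)\le w(y_i)$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

For the $i$-th pair, write $v_i:=w(x_i)$ for its smaller weight and $\ell_i:=\|x_i-y_i\|>0$ for its length.

\begin{lemma}[Pair Generation Correctness]\label{lem:pairs}
If $N\ge4k$, then Algorithm~\ref{alg:pairs} finds $m$ pairs. If \eqref{eq:sketch} also holds, then for every set $C$ of $k$ centers and every $i\le m$,
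\[
v_i\ell_i^z\le4^{z+1}\cost_z(w,C)/N.
\]
\end{lemma}

\begin{proof}
Put $\tau:=4\cost_z(w,C)/N$, and call $x\in\supp w$ \emph{cheap} if $w(x)\dist(x,C)^z\le\tau$. At most $N/4$ points are not cheap. As long as fewer than $m$ pairs have been accepted, fewer than $N/4$ points are paired. So more than $N/2$ points are cheap and unpaired.

Label each of them by its block and its nearest center in $C$. There are at most $k\lceil N/(4k)\rceil\le N/2$ labels, so two of these points, $x$ and $y$, share a block and a nearest center $c$. By the triangle inequality,
\[
\min\{w(x),w(y)\}^{1/z}\,\|x-y\|\le w(x)^{1/z}\|x-c\|+w(y)^{1/z}\|y-c\|\le2\tau^{1/z}.
\]
The pair $\{x,y\}$ is still available, so the scan accepts another pair, of no larger price. Under \eqref{eq:sketch} the price of $\{x,y\}$ is at most $4^z\tau$, and the price of the $i$-th pair is at least $v_i\ell_i^z$.
\end{proof}

\section{Coreset Generation}\label{sec:coreset}

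In each round of Algorithm~\ref{alg:coreset}, the lighter point of every pair either gives all its weight to its partner or doubles its weight at the partner's expense. The weights therefore remain nonnegative integers. At least $m/2\ge N/16$ signs equal $-1$, so \emph{each round shrinks the support to at most $15/16$ of its size}. Section~\ref{sec:round} bounds the error of one round, and Section~\ref{sec:main} adds up the rounds.

\begin{algorithm}[ht]
\caption{Coreset Generation}\label{alg:coreset}
\begin{algorithmic}[1]
\Procedure{CoresetGen}{$U,k,z,\eps,\delta$}\Comment{Theorems~\ref{thm:correct} and~\ref{thm:time}}
\State $N_0\gets A\,\eps^{-s-2}k\ln(k/(\eps\delta))$\Comment{$A\ge1$ is a large constant depending on $z$}
\State Draw $\Pi$ as in Lemma~\ref{lem:jl}. For all $x\in U$, compute $\Pi x$ and set $w(x)\gets1$.
\While{$|\supp w|>N_0$}
\State $(x_i,y_i)_{i\le m}\gets\textsc{PairGen}(w)$, and $v_i\gets w(x_i)$ for all $i\le m$.
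\State Draw $\sigma\in\{-1,1\}^m$ uniformly. If $\sum_i\sigma_i>0$, replace $\sigma$ by $-\sigma$.
\State For all $i\le m$, set $w(x_i)\gets w(x_i)+\sigma_iv_i$ and $w(y_i)\gets w(y_i)-\sigma_iv_i$.
\EndWhile
\State \Return $w$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Error of One Round}\label{sec:round}

Recall that $s=\max\{z,2\}$, and define
\[
\theta(N):=\Big(\frac{k\ln(N/\delta)}{N}\Big)^{1/(s+2)}.
\]
Note that $\theta(N)\le1/4$ implies $N\ge4k$.

\begin{lemma}[One Round]\label{lem:round}
Assume \eqref{eq:sketch}. Suppose a round starts from weights $w$ whose support size $N$ has $\theta:=\theta(N)\le1/4$. With probability at least $1-\delta/N^2$ over the signs, the new weights $w'$ satisfy
\[
|\cost_z(w',C)-\cost_z(w,C)|\lesssim\theta\cdot\cost_z(w,C)\qquad\text{for every set $C$ of $k$ centers.}
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:family} to the paired points, with $t:=\lceil1/\theta\rceil$ and with scale $\ell_i$ at both $x_i$ and $y_i$. Each $h\in\mathcal H$ defines a vector $f\in\R^m$ by
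\[
f_i:=v_i\big(h(x_i)^z-h(y_i)^z\big).
\]
These vectors are fixed before $\sigma$ is drawn, and negating $\sigma$ does not change $|\langle\sigma,f\rangle|$. By Hoeffding's inequality (Lemma~\ref{lem:hoeffding}) and a union bound, with probability at least $1-\delta/N^2$ all of them satisfy
\begin{equation}\label{eq:union}
|\langle\sigma,f\rangle|\le\sqrt{2\ln(2|\mathcal H|N^2/\delta)}\,\|f\|\lesssim t\sqrt{k\ln(N/\delta)}\,\|f\|.
\end{equation}

Assume this event and fix $C$. Put $\Phi:=\cost_z(w,C)$, let $h$ be the estimate for $C$ from Lemma~\ref{lem:family}, and let $f$ be its vector. Define
\[
g_i:=v_i\big(\dist(x_i,C)^z-\dist(y_i,C)^z\big),\qquad
\ov g_i:=v_i\big(\ov d(x_i,C)^z-\ov d(y_i,C)^z\big).
\]
The round changes the cost of $C$ by exactly $\langle\sigma,g\rangle$. We show that $f$ is close to $g$ and has small norm.

\emph{One pair.} Put $D_i:=\dist(x_i,C)+\ell_i$ and $\ov D_i:=\min\{D_i,t\ell_i\}$, so that $\ell_i\le\ov D_i\le t\ell_i$. We use the inequality $|\alpha^z-\beta^z|\le z|\alpha-\beta|\max\{\alpha,\beta\}^{z-1}$ for $\alpha,\beta\ge0$.
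\begin{itemize}
\item[(a)] The distances from $x_i$ and $y_i$ to $C$ differ by at most $\ell_i$ and are at most $D_i$. The capped distances differ by at most $\ell_i$ and are at most $\ov D_i$. So $|g_i|\lesssim v_i\ell_iD_i^{z-1}$ and $|\ov g_i|\lesssim v_i\ell_i\ov D_i^{\,z-1}$.
\item[(b)] If $D_i\le t\ell_i$, then $g_i=\ov g_i$. Otherwise $\ell_i<D_i/t$ and we use (a). In both cases $|g_i-\ov g_i|\lesssim v_iD_i^z/t$.
\item[(c)] At $x_i$ and at $y_i$, the function $h$ is within $8\ov D_i/t\le2\ov D_i$ of the capped distance. So $|f_i-\ov g_i|\lesssim v_i\ov D_i^{\,z}/t\le v_i\ell_i\ov D_i^{\,z-1}$.
\end{itemize}
Combining (c) first with (b) and then with (a) gives
\begin{equation}\label{eq:onepair}
|g_i-f_i|\lesssim v_iD_i^z/t,\qquad |f_i|\lesssim v_i\ell_i\ov D_i^{\,z-1}.
\end{equation}

\emph{All pairs.} By Lemma~\ref{lem:pairs},
\begin{equation}\label{eq:budget}
v_i\ell_i^z\lesssim\frac\Phi N,\qquad\text{and hence}\qquad
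\sum_iv_iD_i^z\le2^z\sum_i\big(w(x_i)\dist(x_i,C)^z+v_i\ell_i^z\big)\lesssim\Phi.
\end{equation}
It follows that $\|g-f\|_1\lesssim\Phi/t$. Also,
\[
\|f\|^2\lesssim\sum_i(v_i\ell_i^z)\,(v_i\ov D_i^{\,z})\,(\ov D_i/\ell_i)^{z-2}\lesssim\frac{t^{s-2}\Phi^2}{N},
\]
where the first step is \eqref{eq:onepair}, and the second uses \eqref{eq:budget} and $1\le\ov D_i/\ell_i\le t$. Finally,
\[
|\langle\sigma,g\rangle|\le\|g-f\|_1+|\langle\sigma,f\rangle|
\lesssim\frac\Phi t+\Phi\sqrt{t^s\,\theta^{s+2}}\lesssim\theta\,\Phi,
\]
where the second step uses \eqref{eq:union} and the definition of $\theta$, and the third uses $1/\theta\le t\le2/\theta$.
\end{proof}

\subsection{Correctness and Running Time}\label{sec:main}

\begin{theorem}[Correctness and Size]\label{thm:correct}
Let $U\subset\R^d$ have $n$ points, let $k\ge1$ be an integer, let $z\ge1$ be a constant, and let $\eps,\delta\in(0,0.1)$. The output of Algorithm~\ref{alg:coreset} has size $O(\eps^{-s-2}k\log(k/(\eps\delta)))$. With probability at least $1-\delta$ it is an $\eps$-coreset of $U$.
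\end{theorem}

\begin{proof}
The stopping rule gives the size. Since $\ln(N_0/\delta)\le\ln A+(s+3)\ln(k/(\eps\delta))$, we have
\[
\theta(N_0)^{s+2}\le\eps^{s+2}\cdot\frac{\ln A+s+3}{A}.
\]
So the choice of $A$ makes $\theta(N_0)/\eps$ smaller than any given constant. The function $\ln(N/\delta)/\sqrt N$ decreases for $N\ge1$, because $\ln(N/\delta)>2$. Hence for $N\ge N_0$,
\begin{equation}\label{eq:decay}
\theta(N)\le(N_0/N)^{1/(2s+4)}\,\theta(N_0)\le1/4.
\end{equation}

Each integer $N$ is the starting support size of at most one round. Apply Lemma~\ref{lem:round} to each round, conditionally on the past. With probability at least $1-\delta/2-\sum_{N\ge4}\delta/N^2\ge1-\delta$, the sketch satisfies \eqref{eq:sketch} and every round satisfies the conclusion of the lemma.

Number the rounds $j=0,1,\dots$ backwards from the last. Round $j$ starts with $N\ge(16/15)^jN_0$ points. By \eqref{eq:decay}, it multiplies every cost by a factor in $1\pm\eta_j$, where $\eta_j\lesssim(15/16)^{j/(2s+4)}\theta(N_0)$. This is a geometric series, so $\sum_j\eta_j\le\eps/2$ for large $A$. The product of the factors then lies in $[1-\eps/2,\,e^{\eps/2}]\subset[1-\eps,1+\eps]$.
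\end{proof}

\begin{theorem}[Running Time]\label{thm:time}
Algorithm~\ref{alg:coreset} always runs in time $O((nd+nk)\log(n/\delta))$.
\end{theorem}

\begin{proof}
Computing all the vectors $\Pi x$ takes time $O(nd\log(n/\delta))$. In a round with $N$ points, the blocks contain at most $2kN\le n^2$ pairs. Pricing, sorting and scanning them takes time $O(Nk\log(n/\delta))$, and updating the weights takes time $O(N)$. The support shrinks geometrically, so the values of $N$ sum to at most $16n$.
\end{proof}

\section{Conclusion}

Greedy pairing and random signs are enough to prove the main theorem of \cite{DSWY22}, with one logarithm in the size and one in the running time. The center set construction of that paper is not needed, and we do not reprove it. Two questions remain about the method. One is whether a faster way of finding pairs removes the term $nk$, as \cite{DSS24} do for sampling. The other is whether the same algorithm attains the size $\wt O(k^{(2z+2)/(z+2)}\eps^{-2})$ of \cite{HLW24}, which is better for very small $\eps$.

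\appendix
\section*{Appendix}

\paragraph{Roadmap.} Appendix~\ref{app:prelim} states the two probability tools used above. Appendix~\ref{app:improve} lowers the exponent of $1/\eps$ when $z<2$, and is not needed for Theorem~\ref{thm:informal}.

\section{Preliminaries}\label{app:prelim}

\begin{lemma}[Johnson--Lindenstrauss Lemma \cite{JL84,IM98}]\label{lem:jl}
Let $U\subset\R^d$ have $n$ points and let $\delta\in(0,0.1)$. For some $M=O(\log(n/\delta))$, the following holds. If $G\in\R^{M\times d}$ has independent standard Gaussian entries, then $\Pi:=\frac{3}{2\sqrt M}G$ satisfies \eqref{eq:sketch} with probability at least $1-\delta/2$.
\end{lemma}

\begin{lemma}[Hoeffding's Inequality \cite{Hoe63}]\label{lem:hoeffding}
Let $f\in\R^m$ and $\eta\in(0,1)$, and let $\sigma$ be uniform in $\{-1,1\}^m$. With probability at least $1-\eta$, we have $|\langle\sigma,f\rangle|\le\sqrt{2\ln(2/\eta)}\,\|f\|$.
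\end{lemma}

\section{Improvement for \texorpdfstring{$z<2$}{z<2}}\label{app:improve}

Here we use Lemma~\ref{lem:family} at all dyadic precisions at once. This is chaining, which was introduced to clustering coresets in \cite{CLSS22}. For constant $\delta$ and $\eps=\Omega(k^{-1/(z+2)})$, the resulting size is within one logarithm of the lower bound of \cite{HLW24}.

\begin{theorem}[Improved Size]
For every constant $z\ge1$, Theorems~\ref{thm:correct} and~\ref{thm:time} remain true when Algorithm~\ref{alg:coreset} is run with $s:=z$. The size is then $O(\eps^{-z-2}k\log(k/(\eps\delta)))$.
\end{theorem}

\begin{proof}
The condition $s\ge2$ was used only in Lemma~\ref{lem:round}. So it suffices to prove that lemma for $s=z<2$, and we keep its notation. Let $J:=\lceil\log_2(1/\theta)\rceil\ge2$. For $2\le j\le J$, let $\mathcal F_j$ be the set of vectors $f$ obtained with $t=2^j$, and let $\mathcal F_1:=\{0\}$. Apply Lemma~\ref{lem:hoeffding} with total failure probability $2^{-j}\delta/N^2$ at level $j$. With probability at least $1-\delta/N^2$,
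\[
|\langle\sigma,f-f'\rangle|\lesssim2^j\sqrt{k\ln(N/\delta)}\,\|f-f'\|\qquad\text{for all }2\le j\le J,\ f\in\mathcal F_j,\ f'\in\mathcal F_{j-1}.
\]

Fix $C$ and let $f^{(j)}\in\mathcal F_j$ be its vector, with $f^{(1)}=0$. The proof of \eqref{eq:onepair} is valid for every integer $t\ge4$. Together with the bound on $|g_i|$ in (a), it gives
\[
|g_i-f^{(j)}_i|\lesssim v_iD_i^z\min\{2^{-j},\,\ell_i/D_i\}.
\]
This also holds for $j=1$, because $\ell_i\le D_i$. Since $\min\{\alpha,\beta\}^2\le\alpha^{2-z}\beta^z$, the bounds \eqref{eq:budget} yield
\[
\|f^{(j)}-f^{(j-1)}\|^2\lesssim2^{-j(2-z)}\sum_i(v_i\ell_i^z)(v_iD_i^z)\lesssim2^{-j(2-z)}\,\Phi^2/N.
\]
Therefore
\[
|\langle\sigma,g\rangle|\le\|g-f^{(J)}\|_1+\sum_{j=2}^J|\langle\sigma,f^{(j)}-f^{(j-1)}\rangle|
\lesssim2^{-J}\Phi+\Phi\sum_{j=2}^J\sqrt{2^{jz}\,\theta^{z+2}}\lesssim\theta\,\Phi,
\]
where the last step sums the geometric series and uses $1/\theta\le2^J\le2/\theta$.
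\end{proof}

\end{document}
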